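# What Is an Unlabeled Object Worth? Planted-Clique Limits on Data Fusion with Sparse Source Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the guarantees of SLiMFast can be improved when only $k$ of $K$ source features predict accuracy. We assume binary objects, independent sources no worse than random, well-conditioned features, and bounded evidence per object. Let each object receive $m$ observations, and let $a$ and $b$ be the mean and mean square of the sources' advantage over guessing.

For the purpose of obtaining a nontrivial estimate of the accuracies, an unlabeled object is worth $\Theta(mb)$ labeled ones when time is unlimited. In polynomial time it is worth $\Omega(ma^2)$, which is the value that SLiMFast's optimizer assigns by a majority-vote heuristic. We prove that for $k\ge b/a^2$ this smaller value is optimal, up to an arbitrarily small power of $k$, in two regimes. The small-overlap regime assumes the planted clique conjecture, and the large-overlap regime assumes its partite version. Outside these regimes we prove a matching bound for low-degree tests.

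As a consequence, with two observations per object and no labels, error $\tilde O((k/n)^{1/2})$ is attainable from $n$ objects, but under the planted clique conjecture the best polynomial-time exponent is $1/3$.

## 1. INTRODUCTION

Data fusion resolves conflicts between sources by estimating how accurate each source is. SLiMFast [1] models accuracy as a logistic function of source features, and learns this function either from labeled objects or from agreements on unlabeled ones. With labels, its authors argue that $L_1$-regularization makes irrelevant features nearly free. Without labels, finding the relevant features can be much harder.

**Example 1.** *A curator merges claims from about $k^2$ laboratories, of which $k$ are substantially more reliable than the rest. The others have an advantage of about $1/k$ over guessing. Two laboratories report on each claim. Ignoring small powers of $k$, the curator can identify the reliable laboratories from $k^2$ labeled claims, or from $k^3$ unlabeled claims by exhaustive search. Under the planted clique conjecture, an efficient method needs $k^4$ unlabeled claims. At that point, comparing each report with the other one is enough.*

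**The Cost of Weak Sources.** The unsupervised guarantee of [1] (Theorem 3 there) has main term $\tilde O(\sqrt{K/(nm\delta)})$, where every accuracy is at least $(1+\delta)/2$. One would like to replace $K$ by $k\log K$, and to remove $\delta$.

**The Value of Unlabeled Data.** SLiMFast's optimizer converts unlabeled objects into *units of information* by treating all sources as equally accurate and resolving conflicts by majority. This ignores the agreement among the reliable sources, so one would expect it to undervalue unlabeled data.

*Our Approach.* We compare what is possible with and without a limit on running time. The optimizer does undervalue unlabeled data, by the factor $b/a^2$. But we show, by turning a graph into a fusion dataset, that recovering this factor can be as hard as finding a planted clique. The reduction must produce votes that share a hidden truth, sources that are all better than random, and labeled objects, without knowing which sources are reliable.

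*Summary of Contributions.* Section 2 states the model and its assumptions. Section 3 gives an efficient estimator. Section 4 determines the statistical threshold, and shows that the estimator reaches the computational threshold in the regimes of Theorem 3. For $m=2$, it follows that $K$ can be replaced by $k\log K$ efficiently, and that under the planted clique conjecture the factor $\delta^{-1/2}$ must then remain. All proofs are in the Appendix.

## 2. PRELIMINARIES

**Sources.** A known table lists a feature vector $f_s\in\{0,1\}^K$ for each source $s\in S$, where $K\ge2$. Source $s$ has accuracy $A_s$ and *bias* $\mu_s=2A_s-1$. After rescaling the weights, the logistic model reads

$$\mu_s=\tanh(w_0+w\cdot f_s).$$

For functions on $S$, let $\langle u,v\rangle=|S|^{-1}\sum_su_sv_s$, with norm $\|\cdot\|$. Define

$$a=\langle\mu,1\rangle,\qquad b=\|\mu\|^2 .$$

**Objects.** Each object has a uniform truth $Y\in\{\pm1\}$ and $m\ge2$ observations $(s_t,X_t)$. The sources $s_t$ are independent and uniform. Given the sources and $Y$, the votes $X_t\in\{\pm1\}$ are independent with means $Y\mu_{s_t}$. We see $g$ objects with their truth and $n$ objects without it, all independent. Section 4.3 transfers our reductions to the sampling scheme of [1].

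An instance is *admissible* if:

- at most $k$ entries of $w$ are nonzero;
- every accuracy lies in $[1/2,3/4]$, so that $a^2\le b\le a/2$;
- the correlation matrix of the features has smallest eigenvalue at least $1/2$;
- $mb\le1$, so that one object's votes carry bounded evidence about its truth.

**Error.** The error of an estimate $\hat\mu$ is $\|\hat\mu-\mu\|^2$. For accuracies in the above range, it is within constant factors of the average KL divergence used in [1]. The trivial estimate $\hat\mu=0$ has error $b$.

**Hardness assumptions.** Fix $\epsilon>0$ and let $L=\lceil k^{1+\epsilon}\rceil$. Plant a $k$-clique in the random graph $G(kL,1/2)$.

- The *planted clique conjecture* says that if the clique is uniformly random, then every randomized polynomial-time algorithm finds it with probability $o(1)$.
- The *partite planted clique conjecture* [14] says the same when the vertices form $k$ known blocks of size $L$ and the clique has one uniform vertex in each.

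Both are asserted for every $\epsilon>0$. These search forms follow from the usual detection forms.

## 3. THE VOTE-AND-REFIT ESTIMATOR

Let $\phi_0=1$, and let $\phi_1,\dots,\phi_K$ be the centered features scaled to norm one. Write $\Phi\beta=\sum_j\beta_j\phi_j$. We use one statistic for labeled objects and one for unlabeled objects:

$$G(\phi)=\frac1m\sum_t\phi(s_t)X_tY,\qquad Z(\phi,v)=\frac1{m(m-1)}\sum_{t\ne t'}\phi(s_t)X_t\,v(s_{t'})X_{t'} .$$

Their means are $\langle\phi,\mu\rangle$ and $\langle\phi,\mu\rangle\langle v,\mu\rangle$. The statistic $Z$ compares each vote with the $v$-weighted tally of the others.

Hats denote median-of-means estimates. For a large absolute constant $C_0$, set

$$\varepsilon_g=C_0\sqrt{\frac{\log K}{gm}},\qquad \varepsilon_n=C_0\sqrt{\frac{\log K}{nm^2}} .$$

Let $\mathrm{Select}(y,\varepsilon)$ return $\Phi\beta$, where $\beta$ maximizes $y\cdot\beta-\varepsilon\|\beta\|_1$ subject to $\|\Phi\beta\|\le1$. It returns $0$ if $\varepsilon=\infty$.

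**Algorithm 1.**

1. *Vote.* Using the labeled objects and half of the unlabeled ones, compute
$$v_1=\mathrm{Select}\big((\hat G(\phi_j))_j,\varepsilon_g\big),\qquad v_2=\mathrm{Select}\big((\hat Z(\phi_j,1))_j,\varepsilon_n\big).$$
Put $v=(v_1+v_2)/2$.
2. *Reweight.* On the other half, compute $\hat\alpha=\max\{\hat Z(v,v),0\}^{1/2}$, and let $\lambda=\min\{\varepsilon_g,5\varepsilon_n/\hat\alpha\}$. If $\lambda=\varepsilon_g$, set $y_j=\hat G(\phi_j)$. Otherwise set $y_j=\hat Z(\phi_j,v)/\hat\alpha$.
3. *Refit.* Return $\hat\mu=\tanh(\Phi\hat\beta)$, where $\hat\beta$ minimizes
$$\langle\log\cosh(\Phi\beta),1\rangle-y\cdot\beta+2\lambda\|\beta\|_1$$
subject to $0\le\Phi\beta\le\operatorname{artanh}(1/2)$.

All the programs are convex, so the algorithm runs in polynomial time. It does not need to know $a$, $b$ or $k$.

## 4. GUARANTEES AND THEIR LIMITS

### 4.1 Overview

There are two natural ways to count the data:

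$$U_{\rm opt}=g+n\cdot mb,\qquad U_{\rm maj}=g+n\cdot ma^2 .$$

Labels alone give a useful estimate once $g$ reaches about $k\log K/(mb)$. With unlimited time, $U_{\rm opt}$ must reach this level. Algorithm 1 needs $U_{\rm maj}$ to reach it, and our main result gives conditions under which every efficient estimator does too.

### 4.2 Theoretical Results

#### 4.2.1 Upper Bounds

**Theorem 1.** *There is an absolute constant $C$ such that, on every admissible instance, the bound*

$$\|\hat\mu-\mu\|^2\le\frac{Ck\log K}{m\,U_{\rm opt}}$$

*holds with probability at least $0.9$:*

*(a) for Algorithm 1, if $U_{\rm maj}\,mb\ge Ck\log K$;*

*(b) for a variant that uses exhaustive search, if $U_{\rm opt}\,mb\ge Ck\log K$.*

#### 4.2.2 Lower Bounds

A *scaling* specifies $a,b,m,n,g$ as efficiently computable functions of $k\to\infty$. We require that $1/a,m,n,g$ be polynomially bounded and that

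$$a^2=o(b),\qquad b\le a/5,\qquad mb\le1/2 .$$

If instead $a^2=\Theta(b)$, the two parts of Theorem 1 coincide.

A *family* for a scaling consists of admissible instances on a common table of size $\mathrm{poly}(k)$, with mean bias $(1+o(1))a$ and mean squared bias $(1+o(1))b$. An estimator is *nontrivial* on the family if, for some constant $\eta>0$ and infinitely many $k$, it achieves

$$\|\hat\mu-\mu\|^2\le(1-\eta)\|\mu\|^2\tag{1}$$

with probability at least $\eta$ on every member. The estimator may know all the parameters.

**Theorem 2.** *Every scaling with $U_{\rm opt}\,mb=o(k\log k)$ has a family on which no estimator is nontrivial.*

Since $K=\mathrm{poly}(k)$, this matches Theorem 1(b). The next theorem is our main result.

**Theorem 3.** *Fix $\zeta>0$ and a scaling with*

$$k\ge b/a^2\qquad\text{and}\qquad U_{\rm maj}\,mb\le k^{1-\zeta}.\tag{2}$$

*Suppose that one of the following holds.*

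*(i) Small overlap: $mb\le k^{-1-\zeta}$, and the planted clique conjecture is true.*

*(ii) Large overlap: $ma^2\ge1/k$, $mb\le k^{-\zeta}$ and $b\le k^{-2-\zeta}$, and the partite planted clique conjecture is true.*

*Then there is a family on which no randomized polynomial-time estimator is nontrivial. Its features encode a single categorical attribute, and every source has bias at least $a$.*

The condition $k\ge b/a^2$ is natural. For much smaller $k$, some single feature is better correlated with $\mu$ than the constant function is, so the unweighted vote is no longer the best place to start.

Our reductions do not cover all scalings satisfying (2). For the rest we have an unconditional bound against a restricted class of tests. Say that a statistic has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ objects.

**Theorem 4.** *Every scaling satisfying (2) has a family with the following property. Let $\mathbb P$ be the law of the data from a uniformly random member, and let $\mathbb P_0$ be the law when all biases equal $a$. Then every statistic $F$ of degree $o(k^\zeta)$ satisfies*

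$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}F}.$$

### 4.3 Consequences for SLiMFast

*The unsupervised guarantee.* The following corollary shows how far it can be improved for sparse features.

**Corollary 5.** *Consider admissible instances with $m=2$, $g=0$ and all biases at least $\delta$, where $k$ and $\delta$ are known. Require success probability $0.9$.*

*(a) With unlimited time, error $O(\sqrt{k\log K/n})$ is attainable.*

*(b) In polynomial time, error*
$$O\Big(\min\Big\{(k\log K/n)^{1/3},\ \sqrt{k\log K/(n\delta)}\Big\}\Big)$$
*is attainable.*

*(c) Assume the planted clique conjecture and fix $\gamma>0$. No polynomial-time estimator guarantees error $(k/n)^{1/3+\gamma}$, or error $\sqrt{k/n}\,\delta^{-1/2+\gamma}$, even up to polylogarithmic factors.*

*The optimizer.* SLiMFast values a labeled object at one unit and an unlabeled object at $1-H(p_e)$ units. Here $H$ is the binary entropy, and $p_e$ is the probability that a majority of $m$ sources of average accuracy is correct. For odd $m$ and $ma^2\le1$,

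$$\frac{d}{da}(2p_e-1)=\frac{m}{2^{m-1}}\binom{m-1}{(m-1)/2}(1-a^2)^{(m-1)/2}=\Theta(\sqrt m).$$

Hence $1-H(p_e)=\Theta((2p_e-1)^2)=\Theta(ma^2)$. The optimizer's two counts therefore add up to $\Theta(U_{\rm maj})$.

By Theorems 1 and 2, this valuation can be far below the statistical one. For example, regime (ii) allows $mb=k^{-\zeta}$ together with $ma^2=1/k$. By Theorems 1 and 3, it nevertheless locates the computational threshold in both regimes. This statement concerns the optimizer's count, and we make no claim about the convergence of SLiMFast's EM routine.

*The sampling scheme.* In [1], each source observes each object independently with probability $m/|S|$. Theorem 3 also holds in that model. Run the reduction with overlap $\lceil m\log^2k\rceil$ and slack $\zeta/2$, and replace each source by a large polynomial number of copies. For each object, keep a binomial number of its observations and assign them to random copies.

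With probability $1-o(1)$, there are always enough observations and no copy repeats within an object. The result is thus within total variation $o(1)$ of the model of [1]. Averaging an estimate over the copies does not increase its error.

## 5. RELATED WORK

**Source accuracies without labels.** Our vote model is the one-coin model of Dawid and Skene [2]. The contrast between $a^2$ for majority voting and $b$ for weighted voting appears in the label-error bounds of Karger, Oh and Shah [3]. Zhang et al. [4] and Bonald and Combes [5] give efficient estimators with one parameter per source. Our plan of initializing and then refining once follows [4]. Schmidt and Zdeborová [6] find regions where message passing is suboptimal in a dense limit. These works give no hardness reductions.

**Labeled versus unlabeled data.** Chen et al. [7] compare the two statistically for moment estimators. The closest work to ours is by Yi et al. [8]. They prove a statistical-query tradeoff of similar shape for testing sparse Gaussian mixtures with noisy labels, and the majority vote plays the role of their noisy label. Azar and Nadler [9] prove low-degree bounds for sparse Gaussian mixtures with some clean labels. Both bounds concern restricted classes of algorithms. Theorem 3 applies to all polynomial-time algorithms and allows both kinds of supervision at once.

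**Planted clique reductions.** This approach to statistical lower bounds goes back to Berthet and Rigollet [10]. With $m=2$, no labels and no baseline bias, our problem resembles planted dense subgraph [12]. We borrow Gaussianization and cloning from [11, 13]. From [14] we borrow linear maps with added compensating noise, and the use of one clique vertex per block to create a hidden sign. Our additions are the two vote simulations in Appendix B.3. They supply a positive baseline bias and labels all the way to the threshold.

**Other tools.** The analysis of the refit step is the standard one for the Lasso [18]. Theorem 4 uses the samplewise degree of [15].

## 6. CONCLUSION

For admissible instances with sparse features, an unlabeled object is worth about $mb$ labels, and an efficient method can use it as about $ma^2$ labels to get started. Under planted clique conjectures, no efficient method does polynomially better in the two regimes of Theorem 3. Once the majority-vote threshold is passed, one reweighting step gives the same error bound as exhaustive search. A reduction covering all of (2), and the case $mb\gg1$, remain open.

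# APPENDIX

## A. CONCENTRATION TOOLS

We use three standard facts.

**Median of means.** From $N\ge C\log(1/p)$ independent copies of a variable with variance at most $V$, this estimator has error $O(\sqrt{V\log(1/p)/N})$ with probability at least $1-p$.

**Matrix Chernoff [16].** Consider independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. Suppose the expectation of their sum has norm at most $V$. For $t\ge6V$, the sum has norm greater than $t$ with probability at most $d\,2^{-t/R}$.

**Vector Hoeffding [17].** For fixed Euclidean vectors $v_t$ and independent uniform signs $x_t$,

$$\Pr\Big(\Big\|\sum_tx_tv_t\Big\|_2\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_t\|v_t\|_2^2}\Big).$$

A quantity is *negligible* if it is smaller than every inverse polynomial in $k$. Real computations are carried out to polynomially many bits, which has a negligible effect.

## B. PROOFS

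### B.1 Proof of Theorem 1

Let $\theta=\operatorname{artanh}\mu=\Phi\beta^*$. The vector $\beta^*$ has at most $k+1$ nonzero entries. Admissibility gives $\|\Phi\beta\|^2\ge\|\beta\|_2^2/2$. Hence, for every $\beta$ and every set $J$ of at most $k+1$ indices,

$$\|\beta_J\|_1\le2\sqrt k\,\|\Phi\beta\|.\tag{3}$$

Also $\mu\le\theta\le1.1\mu$, so $\langle\theta/\|\theta\|,\mu\rangle\ge0.9\sqrt b$.

**Step 1: The statistics.** Let $\|\phi\|,\|v\|\le1$. Then $Z(\phi,v)$ is a U-statistic of order two in the independent pairs $(s_t,X_tY)$. Its symmetrized kernel has second moment at most $1$. The conditional mean of the kernel given one argument has second moment at most $b$. The variance formula for U-statistics gives

$$\operatorname{Var}Z(\phi,v)\le4b/m+4/m^2\le8/m^2 .$$

For $G$ we have $gm$ independent terms, each of variance at most $1$.

The algorithm makes $O(K)$ estimates, and $v$ is independent of the second half of the data. So, with probability at least $0.95$, every $\hat G$ is within $\varepsilon_g$ of its mean and every $\hat Z$ is within $\varepsilon_n$ of its mean. If a sample is too small for median of means, use the estimate $0$. This is accurate enough because then $\varepsilon_g\ge1$ or $\varepsilon_n\ge1/m\ge b$, respectively. We work on this event.

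**Step 2: The vote.** Suppose $|y_j-\gamma\langle\phi_j,\mu\rangle|\le\varepsilon$ for all $j$, where $\gamma>0$. The objective of Select then lies between $\gamma\langle\Phi\beta,\mu\rangle-2\varepsilon\|\beta\|_1$ and $\gamma\langle\Phi\beta,\mu\rangle$. Compare the maximizer with $0$ and with $\beta^*/\|\theta\|$, and use (3). This gives

$$\langle\mathrm{Select}(y,\varepsilon),\mu\rangle\ge\max\{0,\ 0.9\sqrt b-4\varepsilon\sqrt k/\gamma\}.$$

We have $\gamma=1$ for $v_1$ and $\gamma=a$ for $v_2$. Under the hypothesis of (a), one of $gmb$ and $nm^2a^2b$ is at least $(C/2)k\log K$. For large $C$, the corresponding $v_i$ has $\langle v_i,\mu\rangle\ge\sqrt b/2$. Therefore

$$\|v\|\le1,\qquad \alpha:=\langle v,\mu\rangle\ge\sqrt b/4.\tag{4}$$

For (b), we change only $v_2$. For each set of $k$ features, take a $0.1$-net of the unit sphere in the span of those features and $\phi_0$. The union of the nets has at most $K^k21^{k+1}$ elements, and one of them has inner product at least $0.8\sqrt b$ with $\mu$.

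With probability at least $0.95$, we can estimate all the values $\mathbb EZ(u,u)=\langle u,\mu\rangle^2$ on this set to within $O(\sqrt{k\log K/(nm^2)})$. Let $v_2=|u|$, taken pointwise, for the $u$ with the largest estimate. Since $\mu\ge0$, we have $\langle v_2,\mu\rangle\ge|\langle u,\mu\rangle|$.

If $nm^2b^2\ge(C/2)k\log K$, the estimation errors are at most $b/10$, and so $\langle v_2,\mu\rangle\ge\sqrt b/2$. Otherwise $gmb\ge(C/2)k\log K$, and $v_1$ has this property. Thus (4) holds again.

**Step 3: Reweighting.** From $|\hat\alpha^2-\alpha^2|\le\varepsilon_n$ we get $|\hat\alpha-\alpha|\le\varepsilon_n/\alpha$. If $\hat\alpha>0$, then (4) gives

$$\Big|\frac{\hat Z(\phi_j,v)}{\hat\alpha}-\langle\phi_j,\mu\rangle\Big|\le\frac{\varepsilon_n+\sqrt b\,|\hat\alpha-\alpha|}{\hat\alpha}\le\frac{5\varepsilon_n}{\hat\alpha}.$$

So $|y_j-\langle\phi_j,\mu\rangle|\le\lambda$ for all $j$.

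If $b\ge32\varepsilon_n$, then $\hat\alpha^2\ge b/32$, and $\lambda^2=O(\min\{\varepsilon_g^2,\varepsilon_n^2/b\})$. If $b<32\varepsilon_n$, then $nm^2b^2=O(\log K)$, and either hypothesis forces $g\ge nmb$. In both cases,

$$\lambda^2=O\big(\log K/(mU_{\rm opt})\big).$$

**Step 4: The refit.** Let $\Delta=\hat\beta-\beta^*$, and let $J$ be the support of $\beta^*$. On the feasible interval, $(\log\cosh)''\ge3/4$. The gradient of $\langle\log\cosh(\Phi\beta),1\rangle$ at $\beta^*$ is $(\langle\phi_j,\mu\rangle)_j$. Optimality of $\hat\beta$ and (3) give

$$\tfrac38\|\Phi\Delta\|^2\le\lambda\|\Delta\|_1+2\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)\le3\lambda\|\Delta_J\|_1\le6\lambda\sqrt k\,\|\Phi\Delta\|.$$

Hence $\|\hat\mu-\mu\|^2\le\|\Phi\Delta\|^2\le256k\lambda^2$. ∎

### B.2 Proof of Theorem 2

From now on, $a$ and $b$ denote the parameters of the scaling. Both of our hard families have the form

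$$\mu_s=a+\psi_s\cdot c,\qquad \mathbb E_s[\psi_s\psi_s^\top]\preceq(b/k)I,\qquad\|\mu\|^2=(1+o(1))b.\tag{5}$$

Here the vectors $\psi_s\in\mathbb R^K$ are known, and the unknown $c\in\{0,1\}^K$ has $k$ ones.

**Lemma 6.** *Assume (5). From $\hat\mu$ one can efficiently compute a set $W$ of at most $16k/\eta$ features. For large $k$, whenever (1) holds, $W$ contains at least $\eta k/16$ elements of $\operatorname{supp}c$.*

*Proof.* If $\hat\mu=0$, take $W=\emptyset$. Otherwise let $y=\hat\mu/\|\hat\mu\|$ and $z=\mathbb E_s[y_s\psi_s]$. By (5), $\|z\|_2^2\le b/k$. So the set

$$W=\{j:z_j\ge\sqrt{\eta b}/(4k)\}$$

has the stated size.

Inequality (1) gives $2\langle\hat\mu,\mu\rangle\ge\|\hat\mu\|^2+\eta\|\mu\|^2$, and hence $\langle y,\mu\rangle\ge\sqrt\eta\,\|\mu\|$. Since $a=o(\sqrt b)$, it follows that $z\cdot c\ge\sqrt{\eta b}/2$. Indices outside $W$ contribute at most $\sqrt{\eta b}/4$ to this sum. By Cauchy–Schwarz, $|W\cap\operatorname{supp}c|\cdot b/k\ge\eta b/16$. ∎

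**The block family.** Choose a prime $L\in[k/b,2k/b]$ and put $q=\lfloor16bL\rfloor/L$. Fix a set $B\subset\mathbb F_L$ of size $qL$.

The sources are the triples $(i,x,x')\in[k]\times\mathbb F_L^2$, and the features are the pairs $(i,j)\in[k]\times\mathbb F_L$. A source has feature $(i,j)$ exactly when it lies in block $i$ and $xj+x'\in B$.

Within a block, the features are pairwise independent with mean $q$. Conditioning on the block shows that their covariance matrix is at least $(q(1-q)/k)I$. Each variance is at most $q/k$. Since $q\to0$, the features are well-conditioned.

For a source $s$ in block $i$, let $\psi_s=\frac14(f_s-q\mathbf 1_i)$, where $\mathbf 1_i$ indicates the features of block $i$. Then

$$\mathbb E\psi_s=0,\qquad\mathbb E\psi_s\psi_s^\top=\frac{q(1-q)}{16k}I.\tag{6}$$

Let $c$ select one feature from each block, and put $\mu_s=a+\psi_s\cdot c$. Then (5) holds. The bias takes two values, according to whether $f_s\cdot c$ is $0$ or $1$, so it follows a $k$-sparse logistic model. Both values lie in $[0,1/2]$ for large $k$, because $q/4\le4b\le a\to0$. Thus the instances are admissible.

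**The information bound.** Let $Q$ be the law under which all votes are independent fair coins. A labeled object has KL divergence at most $m\|\mu\|^2$ from $Q$. An unlabeled object has density

$$\mathbb E_Y\prod_t(1+Y\mu_{s_t}x_t)=\sum_{|J|\text{ even}}\ \prod_{t\in J}\mu_{s_t}x_t\tag{7}$$

with respect to $Q$. The terms are orthogonal, so its $\chi^2$-divergence is $O((mb)^2)$. The whole dataset therefore has KL divergence $O(U_{\rm opt}mb)$ from $Q$, for every $c$.

Draw $c$ uniformly, and let $\mathcal E$ be the event $|W\cap\operatorname{supp}c|\ge\eta k/16$. If the data come from $Q$, then $W$ is independent of $c$, and a Chernoff bound gives

$$\Pr(\mathcal E)\le\big(256e/(\eta^2L)\big)^{\eta k/16}=e^{-\Omega(k\log k)}.$$

On the real data, a nontrivial estimator makes $\Pr(\mathcal E)\ge\eta$ by Lemma 6. The data-processing inequality then yields

$$\Omega(k\log k)\le O(U_{\rm opt}mb)+\log2,$$

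which contradicts the hypothesis. ∎

### B.3 Proof of Theorem 3

We may assume that $\zeta<1$ is rational. Set

$$L=\lceil k^{1+\zeta/10}\rceil,\qquad K=kL,\qquad\Lambda=L/k,$$

so that $k^{-\zeta}=\Theta(\Lambda^{-10})$. Surplus objects can be discarded, so we may increase $n$ to $\lceil k^{1-\zeta}/(m^2a^2b)\rceil$, which tends to infinity. In both regimes,

$$gmb/k,\qquad nm^2a^2b/k,\qquad kb\qquad\text{are all }O(\Lambda^{-10}).\tag{8}$$

**The categorical family.** There are $2K$ sources. Source $s\le K$ has only feature $s$, and the remaining sources have no features. The covariance matrix of the features has smallest eigenvalue $1/(4K)$, and each variance is at most $1/(2K)$. So the features are well-conditioned.

Let $c$ be the indicator of the planted clique, and put

$$h=\sqrt{2bL}=o(1),\qquad\psi_s=hf_s,\qquad\mu_s=a+\psi_s\cdot c .$$

Then $\mathbb E\psi_s\psi_s^\top=(b/k)I$. The mean bias is $a+\sqrt{b/(2L)}$, which is $(1+o(1))a$ because $b\le ka^2$. The instances satisfy (5) and are admissible for large $k$.

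For every fixed $c$, we will turn the graph into data within total variation $o(1)$ of this instance.

**Step 1: Two Gaussian matrices.** Let $P_1=N(1/\log k,1)$ and $P_0=N(0,1)$. Let $P_1'$ be $P_1$ conditioned on $dP_1/dP_0\le3/2$. It is negligibly far from $P_1$, and $P_1'\le2P_0$.

Replace each edge by a draw from $P_1'$, and each non-edge by a draw from $2P_0-P_1'$. Both can be sampled by rejection. A fair bit becomes exactly $P_0$. After rescaling, and up to negligible error, each pair $\{i,j\}$ carries an independent $N(c_ic_j,\log^2k)$ variable.

Adding and subtracting an independent centered Gaussian of the same variance turns a Gaussian into two independent copies with twice the variance. In this way, make eight copies for each pair.

Use two copies as the entries $M_{ij}$ and $M_{ji}$ of a matrix $M$. Assign a third to vertex $i$ and a fourth to vertex $j$. Let $M_{ii}$ be the sum of the copies assigned to $i$, divided by $k-1$. It has mean $c_i$ and variance $O(\Lambda\log^2k)$. Add noise to raise every variance to $\Lambda^2$, and repeat the construction with the other four copies.

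We obtain matrices $M$ and $M'$ that are independent given $c$. Each equals $cc^\top$ plus independent $N(0,\Lambda^2)$ entries.

**Step 2: Linear measurements.** Let $A_1,A_2,\dots$ be polynomially many $K\times K$ matrices, chosen independently of $M$ and $M'$. View them as vectors, and call $\sum_iA_i\otimes A_i$ their *frame operator*.

Suppose that this operator has norm at most $\Lambda^{-4}$. Then the Gaussian vector $(\operatorname{tr}A_i^\top M)_i$ has covariance at most $\Lambda^{-2}I$. After adding Gaussian noise with the complementary covariance, we obtain the *measurements*

$$c^\top A_ic+N(0,\Lambda^{-2}).$$

Their noises are independent of each other and of the choice of the $A_i$. We may increase the noise variance as needed.

Below, the $A_i$ come in independent groups, and we verify two properties.

- **(F1)** The expected total frame operator has norm $O(\Lambda^{-7})$.
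- **(F2)** Each group's frame operator has norm $O(\Lambda^{-7})$, except with negligible probability.

Apply matrix Chernoff after replacing any exceptional group by zero. It shows that the required bound $\Lambda^{-4}$ fails with negligible probability. We may therefore analyze the ideal experiment in which the measurements are always available.

Let $u=\mathbf 1/k\in\mathbb R^K$. Then $u\cdot c=1$ and $\|u\|_2^2=\Lambda$.

**Step 3: Labeled objects.** Choose $\tau$ and $\kappa$ so that the signs of $N(\tau,1)$ and $N(\tau+\kappa h,1)$ have means $a$ and $a+h$. For large $k$, we have $\tau\le2a$ and $\kappa\le2$. A vote of source $s$ then has exactly the law of

$$\operatorname{sign}\big(Y\tau+\kappa Y\psi_s\cdot c+N(0,1)\big).\tag{9}$$

For each labeled object, draw $Y$ and the sources. For each observation, measure $A=\kappa Yu\psi_s^\top$ with noise variance $1$, add $Y\tau$, and take the sign. This produces (9).

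The frame operator does not depend on $Y$, so each observation can be treated as its own group. Its norm is at most $4\Lambda h^2=O(\Lambda^2kb)$. The expected total has norm at most $4gm\Lambda b/k$. By (8), both (F1) and (F2) hold.

**Step 4: Unlabeled objects in regime (ii).** Here the truth of an object will depend on the clique, so the reduction cannot add the baseline $Y\tau$ directly. Instead, we generate the baseline first and then make the truth consistent with it. For each object:

1. Draw a uniform sign $Y'$ and independent variables $E_t\sim N(Y'\tau,1/2)$ for $t\le m$.
2. Compute $\rho=\mathbb E[Y'\mid E]=\tanh(2\tau\sum_tE_t)$.
3. Choose a uniform block. Let $\chi\in\mathbb R^K$ vanish outside that block and have independent $\pm1$ entries of mean $\rho$ inside it.
4. Draw the sources, and measure each $A_t=\kappa\chi\psi_{s_t}^\top$ with noise variance $1/2$.
5. Let $X_t$ be the sign of $E_t$ plus the $t$-th measurement.

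The chosen block contains exactly one clique vertex. So $Y:=\chi\cdot c$ is a sign with conditional mean $\rho$ given $E$, and $(Y,E)$ has the same law as $(Y',E)$. The $t$-th measurement is $\kappa Y\psi_{s_t}\cdot c$ plus independent noise. Given $Y$ and the sources, the votes are therefore independent and have exactly the law (9).

For (F1), note that $\mathbb E\rho^2\le4\tau^2(m^2\tau^2+m/2)=O(ma^2)$. Since $Lma^2\ge1$,

$$\|\mathbb E\chi\chi^\top\|\le(1+L\,\mathbb E\rho^2)/k=O(\Lambda ma^2).$$

The vector $\chi$ is independent of the sources. So the expected total frame operator has norm $O(nm\cdot\Lambda ma^2\cdot b/k)=O(\Lambda^{-9})$.

For (F2), one object's frame operator has norm at most $4Lh^2$ times the largest multiplicity of a source in that object. Except with negligible probability, this multiplicity is $O(m/K+\log^2k)$. The norm is then

$$O(\Lambda mb+bL^2\log^2k)=O(\Lambda^{-7}),$$

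by the assumptions of regime (ii).

**Step 5: Unlabeled objects in regime (i).** Here we never create a truth. Draw $4n$ candidate objects from the fair-coin law $Q$. For a candidate with votes $x_t$, abbreviate $\mu_t=\mu_{s_t}$ and $\psi_t=\psi_{s_t}$, and define

$$T=\sum_{t<t'}x_tx_{t'}\mu_t\mu_{t'}=a^2\sum_{t<t'}x_tx_{t'}+c^\top Ac,$$

$$A=\sum_{t\ne t'}x_tx_{t'}\big(\tfrac12\psi_t\psi_{t'}^\top+a\,u\psi_{t'}^\top\big).$$

One measurement gives $\hat T=T+N(0,\Lambda^{-2})$. Accept the candidate with probability $(1+\hat T)/2$, clipped to $[0,1]$. Output the first $n$ accepted candidates.

*Frame bounds.* The signs $x_tx_{t'}$ are orthogonal for distinct unordered pairs, and each pair contributes four terms to $A$. So the expected total frame operator has norm

$$O\big(nm^2(b^2/k^2+a^2\Lambda b/k)\big)=O(\Lambda^{-9}),$$

where we used $b\le ka^2$ and (8). This proves (F1).

For (F2), put $p=\sum_tx_t\psi_t$ and $\sigma=\sum_tx_t$. Then

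$$A=\tfrac12\Big(pp^\top-\sum_t\psi_t\psi_t^\top\Big)+a\,u\Big(\sigma p-\sum_t\psi_t\Big)^{\!\top}.$$

By vector Hoeffding, $\|p\|_2\le h\sqrt m\log k$ and $|\sigma|\le\sqrt m\log k$, except with negligible probability. Since $a\sqrt\Lambda\le h$, the Frobenius norm of $A$ is then $O(mh^2\log^2k)$. In regime (i), $mh^2=2mbL=O(\Lambda^{-9})$. This proves (F2).

*The law of the output.* We have

$$2T=\Big(\sum_tx_t\mu_t\Big)^2-\sum_t\mu_t^2,\qquad\sum_t\mu_t^2=O(mh^2)=O(\Lambda^{-9}).$$

By Hoeffding's inequality, $|T|\le1/2$ except with negligible $Q$-probability. Let $\bar T$ be $T$ clipped to $[-1/2,1/2]$. Since $|T|\le m^2$ and $\mathbb E_QT=0$, both $\mathbb E_Q(T-\bar T)^2$ and $|\mathbb E_Q\bar T|$ are negligible.

The acceptance probability, averaged over the measurement noise, differs negligibly from $(1+\bar T)/2$ in $L^1(Q)$. Thus at least $n$ candidates are accepted with probability $1-o(1)$. Up to total variation $o(1)$, the output consists of independent draws from the law $Q'$ whose density is proportional to $1+\bar T$.

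By (7), the true law $P$ of an unlabeled object has density $1+T+R$, where

$$\mathbb E_QR^2=\sum_{j\ge4\text{ even}}\binom mj\|\mu\|^{2j}=O((mb)^4).$$

Because $1+\bar T\ge1/2$, the divergence $\chi^2(P\|Q')$ is $O((mb)^4)$ plus a negligible term. Finally,

$$n(mb)^4=(nm^2a^2b)\cdot\frac b{a^2}\cdot(mb)^2=O(k^{1-\zeta}\cdot k\cdot k^{-2-2\zeta})=o(1).$$

By Pinsker's inequality, the output is within total variation $o(1)$ of $P^{\otimes n}$.

**Step 6: Finding the clique.** Run a nontrivial polynomial-time estimator on the simulated data, and apply Lemma 6. For infinitely many $k$, with probability at least $\eta-o(1)$, we obtain a set $W$ of size $O(k)$ containing $\Omega(k)$ clique vertices.

Given $c$, the matrix $M'$ is independent of $W$, and

$$\sum_{j\in W}M'_{ij}=c_i\,|W\cap\operatorname{supp}c|+N(0,\Lambda^2|W|).$$

With probability $1-o(1)$, all these noise terms are $O(\Lambda\sqrt{k\log k})=o(k)$. The $k$ largest sums then identify the clique.

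Only Step 4 used the blocks. We have therefore contradicted the planted clique conjecture in regime (i), and its partite version in regime (ii). ∎

### B.4 Proof of Theorem 4

Use the block family of B.2. Draw two independent members $c,c'$, and let $j=c\cdot c'\sim\mathrm{Bin}(k,1/L)$. By (6), their bias functions have mean $a$ and covariance $z\in[0,bj/k]$. Put $z'=z/(1-a^2)$, so that $mz'\le1$.

For an object $o$, let $1+\Gamma_o$ be the inner product under $\mathbb P_0$ of its likelihood ratios for $c$ and $c'$. Expand the likelihood ratio of the dataset into products of centered one-object likelihood ratios. These products are orthogonal for distinct sets of objects, which gives the standard identity [15]

$$\sup_{\deg F\le D}\frac{(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F)^2}{\operatorname{Var}_{\mathbb P_0}F}=\mathbb E_{c,c'}\sum_{1\le|I|\le D}\ \prod_{o\in I}\Gamma_o.\tag{10}$$

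**Labeled objects.** Direct calculation gives $\Gamma_o=(1+z')^m-1=O(mz)$.

**Unlabeled objects.** Write $p(x)=\mathbb E_Y\prod_t(1+Yax_t)$ for a vote vector of any length. Averaging over the sources gives

$$1+\Gamma_o=\mathbb E_x\,\frac{\mathbb E_{Y,Y'}\prod_t\big[(1+Yax_t)(1+Y'ax_t)+YY'z\big]}{p(x)},$$

where $x,Y,Y'$ are independent and uniform. Expand over the set $J$ of positions that contribute $YY'z$. With $\rho_J=\mathbb E_{\mathbb P_0}[Y^{|J|}\mid x_{-J}]$, we obtain

$$1+\Gamma_o=\sum_Jz^{|J|}\,\mathbb E_x\frac{p(x_{-J})^2\rho_J^2}{p(x)}.$$

The empty set contributes $1$, and all terms are nonnegative.

The ratio $p(x)/p(x_{-J})$ is an average of $\prod_{t\in J}(1+Yax_t)$ over the posterior of $Y$ given $x_{-J}$. By Jensen's inequality, its reciprocal has mean at most $(1-a^2)^{-|J|}$ over $x_J$. So the term for $J$ is at most $z'^{|J|}\,\mathbb E_{\mathbb P_0}\rho_J^2$.

For $|J|=1$, we have $\rho_J=\tanh(\operatorname{artanh}(a)\sum_{t\notin J}x_t)$, whose second moment is $O(ma^2)$. For larger $J$, we use $\rho_J^2\le1$. Hence $\Gamma_o=O(m^2a^2z+m^2z^2)$.

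**Summation.** By (2), $\sum_o\Gamma_o\le C_1k^{-\zeta}j^2$ for an absolute constant $C_1$. A binomial variable of mean at most one satisfies $\mathbb Ej^{2t}\le(2t)^{2t}$. So (10) is at most

$$\sum_{t=1}^D\frac{(C_1k^{-\zeta})^t(2t)^{2t}}{t!}\le\sum_{t=1}^D(4eC_1Dk^{-\zeta})^t,$$

which is $o(1)$ when $D=o(k^\zeta)$. ∎

### B.5 Proof of Corollary 5

**Parts (a) and (b).** We may assume $k\log K\le n$, since otherwise the zero estimate suffices. Let $r$ be the claimed bound, with a sufficiently large constant. Then $\varepsilon_n\le r/2$ and $k\log K/n=O(r^2)$. Run the corresponding estimator of Theorem 1, but return $0$ if $\hat\alpha^2<r$. We work on the concentration event of B.1.

If $b<r/2$, then $\hat\alpha^2\le b+\varepsilon_n<r$. We return $0$ and incur error $b<r$.

If $b\ge r/2$, the hypothesis of Theorem 1 holds. For part (b), this uses $a\ge\max\{2b,\delta\}$, which gives $a^2b\ge\max\{4b^3,2\delta b^2\}$. The refitted estimate then has error $O(k\log K/(nb))=O(r)$. If we return $0$ instead, then (4) shows that the error is $b\le16\alpha^2\le16(r+\varepsilon_n)=O(r)$.

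**Part (c).** We may assume that $\gamma<1/2$ is rational. Apply Theorem 3(i) with

$$\zeta=\gamma/2,\qquad b=k^{-1-\zeta}/2,\qquad\delta=a=\sqrt{b/k},\qquad n=\lfloor k^{4+\zeta}\rfloor .$$

These parameters satisfy (2), and $mb=k^{-1-\zeta}$. Both proposed error bounds are $O(k^{-1-\gamma})$, which is $o(b)$ even after multiplication by polylogarithmic factors. An estimator meeting either bound would be nontrivial, contradicting Theorem 3. ∎
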